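\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,enumitem,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assp}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\XX}{\mathsf{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\C}{\mathrm{C}}
\newcommand{\AC}{\mathrm{AC}}
\newcommand{\CAT}{\mathrm{CAT}}
\newcommand{\step}[1]{\par\smallskip\noindent\textsc{#1}.}

\begin{document}
\title[Stability of actions in non-Hilbertian geometries]{Stability of action functionals depending on convex functions in non-Hilbertian geometries}
\author{Claude}
\date{Autonomous unpublished manuscript}

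\begin{abstract}
We compute the $\Gamma$--limit of the actions induced by $\lambda$--convex functions on a class of spaces that contains Finsler manifolds and uniformly convex Busemann spaces, assuming neither Mosco convergence nor slope bounds at the endpoints. The same formula holds for every equivalent norm of a Banach space if and only if absolutely continuous curves have corners only at a negligible set of times. Both Asplund spaces and Radon--Nikod\'ym spaces have this property.
\end{abstract}
\maketitle

\section*{Introduction}
This note concerns the functionals defined on $\C([0,1],\XX)$ by
\[
\Theta^f_{x_0,x_1}(\gamma):=
\begin{cases}
\displaystyle\int_0^1|\dot\gamma|^2+|\partial f|^2(\gamma)\,dt&\text{if }\gamma\in\AC([0,1],\XX),\ \gamma_0=x_0,\ \gamma_1=x_1,\\
+\infty&\text{otherwise.}
\end{cases}
\]
We ask what the $\Gamma$--limit of $\Theta^{f^h}_{x_0^h,x_1^h}$ is when the functions $f^h$ are $\lambda$--convex and $x_i^h\to x_i$, and how the answer depends on the geometry of $\XX$.

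Ambrosio, Baradat and Brenier \cite{ABB} showed that in Hilbert spaces the limit is $\Theta^f_{x_0,x_1}$, provided that $f^h$ Mosco converge to $f$ and the slopes $|\partial f^h|(x_i^h)$ are bounded. Ambrosio and Brena \cite{AB} extended this to Hadamard spaces, and to proper spaces under a hypothesis that generates EVI gradient flows. The case $f^h=\epsilon_hf$ is studied in \cite{MTV}, and the stability of the flows themselves in \cite{MS2}. The recovery sequences of \cite{ABB,AB,MTV} are obtained by applying to a curve a resolvent or a flow that is almost a contraction. This property can fail already in finite dimensional normed spaces, see \cite{OS}.

Our main result, Theorem \ref{main}, needs no contraction. It states that if $f^h$ and $|\partial f^h|$ $\Gamma$--converge to $f$ and $G$, and $f^h(x_i^h)\to c_i$, then on admissible curves the $\Gamma$--limit is
\begin{equation}\label{limit}
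\bar\Theta(\gamma)=\int_0^1|\dot\gamma|^2+G^2(\gamma)\,dt+2\big(c_0-f(x_0)\big)+2\big(c_1-f(x_1)\big).
\end{equation}
The theorem applies to reversible Finsler manifolds, to uniformly convex Busemann spaces and to locally $\CAT(k)$ spaces. The Hadamard theorem of \cite{AB} is a special case, in which $G=|\partial f|$ and $c_i=f(x_i)$. Without Mosco convergence, $G$ may differ from $|\partial f|$ even in a Hilbert space. Our hypotheses are of a different kind from those of the gradient flow theorem of \cite[Section 3]{AB}, which we do not recover.

For Banach spaces we determine the range of validity of \eqref{limit} up to isomorphism. By Theorem \ref{banach}, the formula holds for all equivalent norms \emph{if and only if} every absolutely continuous curve has corners only at a negligible set of times. This condition is strictly weaker than the Radon--Nikod\'ym property: it holds in every Asplund space, for instance in $c_0$. It fails in $L^1$. We also show, in Example \ref{counter}, that the theorem of \cite{AB} is false in a compact Busemann space, so that convexity of the distance alone is not enough.

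Let us describe the proof. In Section \ref{sinterp} we join two points of small slope by an almost shortest curve along which the slope stays small. The curve is a limit of chains produced by Ekeland's principle. In Section \ref{sgamma} we add to $f^h$, near almost every point of $\gamma$, a function with Lipschitz constant close to $G$ that turns the endpoints of a short arc of $\gamma$ into almost minimizers. Applied to the sum, the interpolation result gives both the right length and the right slope. Section \ref{sbanach} builds a counterexample out of any curve with too many corners.

Several ingredients are borrowed. Ekeland's principle is used to construct descent schemes in \cite{DIL,MS1}, and a summable series of perturbations is the device of \cite{BP}. Tilting before applying the principle goes back to \cite{BR}. The covering argument is in the spirit of \cite{BFM}, and descending from the endpoints is an idea of \cite{MTV,AB}.

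\section{Preliminaries}
Throughout, $(\XX,\dist)$ is a complete metric space with a distinguished family of constant speed geodesics $\sigma:[0,1]\to\XX$, called \emph{segments}. We require that any two points are joined by a segment, and that $t\mapsto\sigma_{(1-t)r+ts}$ is a segment whenever $\sigma$ is one and $r,s\in[0,1]$. In a (real) Banach space we take the affine segments, and in the other examples all the constant speed minimizing geodesics. We write $|\sigma|:=\dist(\sigma_0,\sigma_1)$.

\begin{assp}\label{asemi}
Every point has a neighbourhood $U$ and a constant $\kappa\ge0$ such that, for all segments $\sigma,\omega$ with endpoints in $U$,
\begin{equation}\label{semi}
\dist(\sigma_{1/2},\omega_{1/2})\le\tfrac12\dist(\sigma_0,\omega_0)+\tfrac12\dist(\sigma_1,\omega_1)+\kappa(|\sigma|^2+|\omega|^2).
\end{equation}
\end{assp}

\begin{assp}\label{astraight}
For every $\gamma\in\AC([0,1],\XX)$ and a.e.\ $t$, there are segments from $\gamma_{t-\delta}$ to $\gamma_{t+\delta}$ whose midpoints are at distance $o(\delta)$ from $\gamma_t$ as $\delta\searrow0$.
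\end{assp}

Banach spaces satisfy Assumption \ref{asemi} with $U=\XX$ and $\kappa=0$. For them we can weaken Assumption \ref{astraight}. We say that $\gamma$ has a \emph{corner} at $t\in(0,1)$ if there are $\xi\in\XX^*$ and $\alpha\in\RR$ such that
\[
\xi(\gamma_s-\gamma_t)+\alpha(s-t)\ge|s-t|\quad\text{for all $s$ close to $t$.}
\]

\begin{assp}\label{acorner}
$\XX$ is a Banach space and, for every $\gamma\in\AC([0,1],\XX)$, the set of times at which $\gamma$ has a corner is negligible.
\end{assp}

Functions take values in $\RR\cup\{+\infty\}$. We call $f$ \emph{$\lambda$--convex} if
\[
f(\sigma_t)\le(1-t)f(\sigma_0)+tf(\sigma_1)-\tfrac\lambda2t(1-t)|\sigma|^2
\]
for every segment $\sigma$ and $t\in[0,1]$. We call $g$ \emph{$\Lambda$--semiconvex on $B$}, with $\Lambda\ge0$, if $g(\sigma_{1/2})\le\frac12g(\sigma_0)+\frac12g(\sigma_1)+\Lambda|\sigma|^2$ for every segment with endpoints in $B$. Thus $\lambda$--convex functions are $(\lambda^-/8)$--semiconvex. By \eqref{semi}, $\dist(\cdot,p)$ is $\kappa$--semiconvex on $U$ for every $p\in U$.

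The slope is $|\partial f|(x):=\limsup_{y\to x}(f(x)-f(y))^+/\dist(x,y)$. It is set to $+\infty$ if $f(x)=+\infty$, and otherwise to $0$ if $x$ is isolated.

\begin{prop}[{\cite[Theorem 2.4.9 and Corollary 2.4.10]{AGS}}]\label{slopes}
Let $f$ be $\lambda$--convex and lower semicontinuous. Then $|\partial f|$ is lower semicontinuous, and $|f(\gamma_s)-f(\gamma_r)|\le\int_r^s|\partial f|(\gamma)|\dot\gamma|\,dt$ along absolutely continuous curves. Moreover, if $|\partial f|(x)<+\infty$, then
\begin{equation}\label{global}
f(x)\le f(y)+|\partial f|(x)\dist(x,y)+\tfrac{\lambda^-}2\dist(x,y)^2\quad\text{for every }y\in\XX.
\end{equation}
\end{prop}

Let $B$ be closed and bounded, and let $g$ be lower semicontinuous. For $x\in B$, we denote by $L_Bg(x)$ the least $S\ge0$ such that $g(x)\le g(y)+S\dist(x,y)$ for all $y\in B$. We set $L_Bg(x):=+\infty$ if there is no such $S$ or if $g(x)=+\infty$. The following facts are immediate. The sets $\{L_Bg\le S\}$ are closed, and $L_B(g+\psi)\le L_Bg+\operatorname{Lip}\psi$. If $L_Bg$ is finite somewhere, then $g$ is bounded below on $B$. In the interior of $B$ we have $|\partial g|\le L_Bg$. Conversely, for $\lambda$--convex $f$, \eqref{global} gives $L_Bf\le|\partial f|+\frac{\lambda^-}2\operatorname{diam}B$.

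We use Ekeland's principle \cite{Eke} in this form: if $g$ is bounded below on $B$, $x\in B$, $g(x)<+\infty$ and $\eta>0$, then there is $x'\in B$ with
\begin{equation}\label{ekeland}
g(x')+\eta\,\dist(x,x')\le g(x)\quad\text{and}\quad L_Bg(x')\le\eta.
\end{equation}

$\Gamma$--convergence on $\XX$ always refers to $\dist$. Finer versions of item $ii)$ below can be found in \cite[Sections 3 and 5]{MS2}.

\begin{prop}\label{conv}
Let $f^h$ be $\lambda$--convex and lower semicontinuous, and let $f^h$ $\Gamma$--converge to a proper function $f$.
\begin{enumerate}[label=\roman*)]
\item If $y^h\to y$ and $\limsup_h|\partial f^h|(y^h)\le K<+\infty$, then $f^h(y^h)\to f(y)<+\infty$ and $f(y)\le f(z)+K\dist(y,z)+\frac{\lambda^-}2\dist(y,z)^2$ for every $z$.
\item The slopes $|\partial f^h|$ $\Gamma$--converge to $|\partial f|$ provided that, for every $x$ and all small $r>0$,
\begin{equation}\label{balls}
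\liminf_h\inf_{\bar B_r(x)}f^h\ge\inf_{\bar B_r(x)}f.
\end{equation}
\end{enumerate}
\end{prop}
\begin{proof}
Testing \eqref{global} at $y^h$ with a recovery sequence for $z$, we get
\[
f(y)\le\liminf_hf^h(y^h)\le\limsup_hf^h(y^h)\le f(z)+K\dist(y,z)+\tfrac{\lambda^-}2\dist(y,z)^2.
\]
Choosing first $z$ with $f(z)<+\infty$ and then $z=y$ proves $i)$. Applied to subsequences, $i)$ gives the $\Gamma$--$\liminf$ inequality in $ii)$.

Now let $S:=|\partial f|(x)<+\infty$ and $\epsilon>0$, and let $x^h$ be a recovery sequence for $x$. By \eqref{balls}, if $r$ is small then $f^h(x^h)-\inf_{\bar B_r(x)}f^h\le(S+2\epsilon)r$ for large $h$. For large $h$, \eqref{ekeland} with $\eta=S+3\epsilon$ therefore gives a point of the open ball $B_r(x)$ at which $|\partial f^h|\le S+3\epsilon$. This proves the $\Gamma$--$\limsup$ inequality.
\end{proof}

\section{Interpolation with bounded slope}\label{sinterp}
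In this section only Assumption \ref{asemi} is in force. We start with a discrete steepest descent.

\begin{lem}\label{chain}
Let $B$ be closed and bounded, let $\varphi$ be lower semicontinuous, and let $w_0\in B$ satisfy $L_B\varphi(w_0)\le s_0<+\infty$. Let $\tau>0$ and $s_k:=s_0-k\tau$, and let $N$ be such that $s_N\ge\tau$. Then there are $w_1,\dots,w_N\in B$ such that, for $0\le k<N$,
\begin{equation}\label{descent}
L_B\varphi(w_{k+1})\le s_{k+1},\qquad s_{k+1}\dist(w_k,w_{k+1})\le\varphi(w_k)-\varphi(w_{k+1}),
\end{equation}
and $\varphi_k:=\varphi+(s_k-2\tau)\dist(\cdot,w_k)$ satisfies $L_B\varphi_k\le2\tau$ both at $w_k$ and at $w_{k+1}$.
\end{lem}
\begin{proof}
If $L_B\varphi(w_k)\le s_k$, then $L_B\varphi_k(w_k)\le2\tau$. Let $w_{k+1}$ be given by \eqref{ekeland} for $\varphi_k$, with $x=w_k$ and $\eta=\tau$. Then $L_B\varphi_k(w_{k+1})\le\tau$, and so $L_B\varphi(w_{k+1})\le\tau+s_k-2\tau=s_{k+1}$. The first inequality in \eqref{ekeland} is the second one in \eqref{descent}.
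\end{proof}

\begin{prop}\label{bridge}
Let $U,\kappa$ be as in Assumption \ref{asemi} and let $B\subseteq U$ be closed and bounded. Let $g$ be lower semicontinuous and $\Lambda$--semiconvex on $B$, and let $S>0$ and $0<\theta\le1/50$. Suppose that $a,b\in B$ and $D:=\dist(a,b)$ satisfy
\begin{equation}\label{small}
L_Bg(a),L_Bg(b)\le S,\qquad\bar B_{2D}(a)\subseteq B,\qquad20(\Lambda+15\kappa S/\theta)D\le\theta S.
\end{equation}
Then $a$ and $b$ are joined by a Lipschitz curve of length at most $e^{30\theta}D\le2D$, at every point of which $L_Bg\le16S/\theta$.
\end{prop}
\begin{proof}
Set $q:=4/5$, $\theta_n:=\theta q^n$, $S_n:=Sq^{2n}$ and
\[
M_n:=3\sum_{j<n}S_j/\theta_j\le15S/\theta,\qquad P_n:=\exp\Big(6\sum_{j<n}\theta_j\Big)\le e^{30\theta}<2.
\]
A pair $(x,y)\in B^2$ is a \emph{link of order $n$} if there is a finite sum $\psi=\sum_i\eta_i\dist(\cdot,p_i)$, with $p_i\in B$, $\eta_i\ge0$ and $\sum_i\eta_i\le M_n$, such that $L_B(g+\psi)\le S_n$ at $x$ and at $y$. Its length is $\dist(x,y)$.

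We construct by induction a finite chain of links of order $n$ from $a$ to $b$, of total length at most $P_nD$, whose links have length at most $2^{-n}P_nD$. For $n=0$ we take $(a,b)$. Let $(x,y)$ be a link of the $n$-th chain, with its function $\psi$. We subdivide it in two steps.

\step{Step 1: descent towards $y$} Put $\eta:=S_n/\theta_n$, $\tau:=\theta_nS_{n+1}/4$ and $\varphi:=g+\psi+\eta\,\dist(\cdot,y)$. Then $L_B\varphi(x)\le s_0:=\eta+S_n$. Also $\varphi(w)-\varphi(y)\ge(\eta-S_n)\dist(w,y)$ for $w\in B$, so that $L_B\varphi\ge\eta-S_n$ on $B\setminus\{y\}$.

Apply Lemma \ref{chain} with $w_0=x$, where $N$ is the first index with $s_N<\eta-S_n$. Then $w_N=y$ and $s_N\ge\eta-2S_n$. Summing \eqref{descent}, we obtain
\[
\sum_{k<N}\dist(w_k,w_{k+1})\le\frac{\eta+S_n}{\eta-2S_n}\dist(x,y)\le(1+4\theta_n)\dist(x,y).
\]
Each $\varphi_k-g$ is a sum of distance functions with total weight at most $M_n+\eta+s_0\le M_{n+1}$. In particular, $\varphi_k$ is $\Lambda'$--semiconvex on $B$, with $\Lambda':=\Lambda+15\kappa S/\theta$.

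\step{Step 2: bisection} Fix $k<N$ and let $m$ be the midpoint of a segment from $w_k$ to $w_{k+1}$. By Step 1, $\dist(a,m)\le2D$, so that $m\in B$, and $\ell:=\dist(w_k,w_{k+1})\le2^{1-n}D$. Since $q^3>1/2$, \eqref{small} gives
\[
\Lambda'\ell\le2^{-n}\theta S/10\le\tau.
\]
By \eqref{descent} we have $\varphi_k(w_{k+1})\le\varphi_k(w_k)$, hence $\varphi_k(m)\le\varphi_k(w_k)+\tau\ell$. Apply \eqref{ekeland} to $\varphi_k$ at $m$ with constant $S_{n+1}$, and call $m'$ the resulting point. As $L_B\varphi_k(w_k)\le2\tau$,
\[
S_{n+1}\dist(m,m')\le\tau\ell+\varphi_k(w_k)-\varphi_k(m')\le2\tau\ell+2\tau\,\dist(m,m'),
\]
whence $\dist(m,m')\le4\tau\ell/S_{n+1}=\theta_n\ell$. So $(w_k,m')$ and $(m',w_{k+1})$ are links of order $n+1$, each of length at most $\frac12(1+2\theta_n)\ell$. Since $(1+4\theta_n)(1+2\theta_n)\le e^{6\theta_n}$, the induction is complete.

\step{Step 3: the limit curve} Each chain refines the previous one. To each vertex we assign as parameter the limit, as $n\to\infty$, of the length of the part of the $n$-th chain that precedes it. These lengths are nondecreasing in $n$. The parameter $\bar\ell$ of the last vertex is at most $e^{30\theta}D$. The parameters of consecutive vertices of the $n$-th chain differ by at most $2^{1-n}D$, so the parameters are dense in $[0,\bar\ell]$. The map from parameters to vertices is well defined and $1$--Lipschitz, and by completeness it extends to $[0,\bar\ell]$. All vertices lie in the closed set $\{L_Bg\le S+15S/\theta\}$, hence so does the whole curve.
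\end{proof}

For $T>0$ we set
\[
A^f_T(x,y):=\inf\Big\{\int_0^T|\dot u|^2+|\partial f|^2(u)\,dt:\ u\in\AC([0,T],\XX),\ u_0=x,\ u_T=y\Big\}.
\]

\begin{prop}\label{rough}
Let $f$ be $\lambda$--convex and lower semicontinuous, and put $C_0:=800^2$.
\begin{enumerate}[label=\roman*)]
\item For every compact $Z\subseteq\XX$ there is $r>0$, depending on $Z$ and $\lambda$ but not on $f$, with the following property. If $p\in Z$, $a,b\in\bar B_r(p)$ and $|\partial f|(a),|\partial f|(b)\le K$, then
\begin{equation}\label{crude}
A_T^f(a,b)\le4\dist(a,b)^2/T+C_0T(K+1)^2\quad\text{for every }T>0.
\end{equation}
\item If $f(x)<+\infty$ and $\epsilon>0$, there are $z\in\XX$ and $T\in(0,\epsilon)$ such that $|\partial f|(z)<+\infty$, $f(z)<f(x)+\epsilon$ and $A_T^f(x,z)<\epsilon$.
\end{enumerate}
\end{prop}
\begin{proof}
By compactness, for small $r$ inequality \eqref{semi} holds with one $\kappa$ on all the balls $B=\bar B_{6r}(p)$, $p\in Z$. After decreasing $r$ in terms of $\kappa$ and $\lambda$ only, \eqref{small} holds for $g=f$, $S=K+1$ and $\theta=1/50$. The curve of Proposition \ref{bridge} stays in $\bar B_{5r}(p)$, so that $|\partial f|\le800(K+1)$ along it. Running it at constant speed proves $i)$.

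For $ii)$, let $B$ be a closed ball centred at $x$ on which $f$ is bounded below, and let $m_j:=\inf_B(f+2^j\dist(\cdot,x))\le f(x)$. Applying \eqref{ekeland} with $\eta=1$ to an almost minimizer, we find $z_j\in B$ with
\[
f(z_j)+2^j\dist(z_j,x)\le m_j+2^{-j}\quad\text{and}\quad L_Bf(z_j)\le2^j+1.
\]
Testing $m_{j-1}$ with $z_j$ gives $2^{j-1}\dist(z_j,x)\le m_j-m_{j-1}+2^{-j}$. Hence $\sum_j2^j\dist(z_j,x)<+\infty$. Put $T_j:=2^{-j}\dist(z_j,z_{j+1})+8^{-j}$. For large $j$, \eqref{crude} bounds $A^f_{T_j}(z_{j+1},z_j)$ by a constant times $2^j\dist(z_j,z_{j+1})+2^{-j}$, which is summable. Concatenating the corresponding curves for all $j\ge J$, with $J$ large, proves the claim with $z=z_J$.
\end{proof}

\section{$\Gamma$--convergence}\label{sgamma}
\begin{thm}\label{main}
Let $\XX$ satisfy either Assumptions \ref{asemi} and \ref{astraight}, or Assumption \ref{acorner}. Let $\lambda\in\RR$ and let $f^h$ be $\lambda$--convex and lower semicontinuous. Suppose that $f^h$ $\Gamma$--converge to a proper $f:\XX\to\RR\cup\{+\infty\}$ and that $|\partial f^h|$ $\Gamma$--converge to $G:\XX\to[0,+\infty]$. Let $x_i^h\to x_i$ and $f^h(x_i^h)\to c_i\in\RR\cup\{+\infty\}$, for $i=0,1$.

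Then $\Theta^{f^h}_{x_0^h,x_1^h}$ $\Gamma$--converge in $\C([0,1],\XX)$ to the functional $\bar\Theta$ given by \eqref{limit} when $c_0,c_1$ are finite and $\gamma$ is an absolutely continuous curve from $x_0$ to $x_1$, and by $+\infty$ otherwise.
\end{thm}
\begin{proof}
We abbreviate $\Theta^h:=\Theta^{f^h}_{x_0^h,x_1^h}$ and $A^h:=A^{f^h}$. Notice that $f(x_i)\le c_i$.

\step{Step 1: $\Gamma$--$\liminf$ inequality} Let $\gamma^h\to\gamma$ uniformly. Passing to a subsequence, we may assume that $\Theta^h(\gamma^h)$ converges and is bounded by $C<+\infty$. Then $\gamma$ is absolutely continuous, joins $x_0$ to $x_1$ and has $|\dot\gamma|\in L^2$. Fix $r\in(0,1/2)$. Lower semicontinuity of the kinetic energy and Fatou's lemma give
\[
\liminf_h\int_r^{1-r}|\dot\gamma^h|^2+|\partial f^h|^2(\gamma^h)\,dt\ge\int_r^{1-r}|\dot\gamma|^2+G^2(\gamma)\,dt.
\]
Choose $t_h\in(0,r)$ with $|\partial f^h|^2(\gamma^h_{t_h})\le C/r$. By Proposition \ref{slopes}, the action of $\gamma^h$ on $[0,r]$ is at least $2f^h(x_0^h)-2f^h(\gamma^h_{t_h})$. Let $f(z)<+\infty$ and $\rho:=\max_{[0,r]}\dist(\gamma,z)$. Testing \eqref{global} at $\gamma^h_{t_h}$ with a recovery sequence for $z$, we obtain
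\[
\liminf_h\int_0^r|\dot\gamma^h|^2+|\partial f^h|^2(\gamma^h)\,dt\ge2(c_0-f(z))-2\rho\sqrt{C/r}-\lambda^-\rho^2.
\]
In particular $c_0<+\infty$, so we may take $z=x_0$. Then $\rho=o(\sqrt r)$ by the Cauchy--Schwarz inequality. We argue in the same way on $[1-r,1]$, add the three estimates and let $r\searrow0$.

\step{Step 2: a rough upper bound} From now on we fix $\gamma$ with $\bar\Theta(\gamma)<+\infty$. Put $H:=|\dot\gamma|^2+G^2(\gamma)\in L^1$ and $E:=\{t\in(0,1):G(\gamma_t)<+\infty\}$. For $t\in E$ choose $y_t^h\to\gamma_t$ with $|\partial f^h|(y_t^h)\to G(\gamma_t)$. By Proposition \ref{conv}, $f^h(y_t^h)\to f(\gamma_t)\in\RR$. Set also $y_0^h:=x_0^h$ and $y_1^h:=x_1^h$.

Fix a free ultrafilter $\UU$ on $\NN$. We say that a property holds \emph{for most $h$} if it holds on a set in $\UU$. For $r<s$ in $E\cup\{0,1\}$ define
\[
\mu(r,s):=\lim_{h\to\UU}A^h_{s-r}(y_r^h,y_s^h).
\]
By concatenation, $\mu(r,t)\le\mu(r,s)+\mu(s,t)$. If $r<s$ in $E$ are close enough, then \eqref{crude} with $Z=\gamma([0,1])$ gives
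\[
\mu(r,s)\le4\int_r^s|\dot\gamma|^2\,dt+2C_0(s-r)\big(1+G^2(\gamma_r)+G^2(\gamma_s)\big).
\]
Given arbitrary $r<s$ in $E$, split $[r,s]$ into $n$ equal intervals. In the interior of each, pick a point where $G^2(\gamma)$ does not exceed its mean on that interval. We apply the last inequality to consecutive points, including $r$ and $s$, and let $n\to\infty$. This yields
\begin{equation}\label{muac}
\mu(r,s)\le8C_0\int_r^s(1+H)\,dt\quad\text{for all $r<s$ in $E$.}
\end{equation}

\step{Step 3: tilting} For rational $K>0$ let $E_K:=\{t\in E:G(\gamma_t)<K\}$. By Proposition \ref{conv}, $f$ is Lipschitz on $\gamma(E_K)$, so it agrees there with a Lipschitz function on $\XX$. Therefore a.e.\ $t\in E_K$ is a density point of $E_K$ at which, for some $\alpha\in\RR$,
\begin{equation}\label{expansion}
f(\gamma_s)=f(\gamma_t)+\alpha(s-t)+o(|s-t|)\quad\text{as }E_K\ni s\to t.
\end{equation}
Fix such a $t$. Discarding a negligible set, we may also assume that $t$ is a Lebesgue point of $|\dot\gamma|$ and of $H$, and that the property in Assumption \ref{astraight} holds at $t$ or, respectively, that $t$ is not a corner. Let $v:=|\dot\gamma|(t)$, and let $U,\kappa$ be as in Assumption \ref{asemi} at $\gamma_t$.

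We shall choose a sequence of intervals $[r,s]\ni t$, with $r,s\in E_K$ and $0<\delta:=s-r\to0$. For each of them we write
\[
a:=y_r^h,\qquad b:=y_s^h,\qquad p:=y_t^h,\qquad B:=\bar B_{(3v+1)\delta}(\gamma_t).
\]
In this step and the next, estimates hold for most $h$ once the interval is fixed, and the bounds $o(\delta)$ and $O(\delta^2)$ are independent of $h$. In particular, $|\partial f^h|<K$ at $a$, $b$ and $p$.

We claim that the intervals can be chosen so that there is a $K$--Lipschitz function $\psi$, depending on the interval and on $h$, which is $K\kappa$--semiconvex on $B$ and for which $g:=f^h+\psi$ satisfies
\begin{equation}\label{tilt}
\max\{g(a),g(b)\}\le\inf_Bg+o(\delta).
\end{equation}

Suppose first that Assumption \ref{astraight} holds. By density we can take intervals centred at $t$. Let $\sigma$ be a segment from $a$ to $b$ and put $l(u):=(1-u)f^h(a)+uf^h(b)$. From \eqref{expansion}, Assumption \ref{astraight} and \eqref{semi} we get
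\begin{equation}\label{centre}
l(1/2)=f^h(p)+o(\delta),\qquad\dist(p,\sigma_{1/2})=o(\delta).
\end{equation}
Define the $K$--Lipschitz function
\[
\psi(y):=\min_{u\in[0,1]}\big\{K\dist(y,\sigma_u)-l(u)+4K\kappa|\sigma|^2u^2\big\}.
\]
Let $\omega$ be a segment with endpoints in $B$, and let $u_0,u_1$ be optimal for $\omega_0,\omega_1$. We test $\psi(\omega_{1/2})$ with $(u_0+u_1)/2$ and apply \eqref{semi} to $\omega$ and the part of $\sigma$ between $u_0$ and $u_1$. The error $K\kappa|\sigma|^2(u_0-u_1)^2$ is cancelled by the quadratic term, so $\psi$ is $K\kappa$--semiconvex on $B$. Testing with $u=0$ and $u=1$ gives $g(a),g(b)\le O(\delta^2)$.

Now take $y\in B$ and $u\in[0,1]$, and let $m$ be the midpoint of a segment from $y$ to $\sigma_{1-u}$. Comparing this segment with the part of $\sigma$ from $\sigma_u$ to $\sigma_{1-u}$, we get $\dist(m,\sigma_{1/2})\le\frac12\dist(y,\sigma_u)+O(\delta^2)$. By \eqref{global} and $\lambda$--convexity,
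\begin{align*}
f^h(p)&\le f^h(m)+K\dist(p,m)+O(\delta^2)\\
&\le\tfrac12f^h(y)+\tfrac12l(1-u)+K\dist(p,\sigma_{1/2})+\tfrac K2\dist(y,\sigma_u)+O(\delta^2).
\end{align*}
Since $l(1-u)=2l(1/2)-l(u)$, \eqref{centre} gives $f^h(y)+K\dist(y,\sigma_u)-l(u)\ge-o(\delta)$, uniformly in $y$ and $u$. This proves \eqref{tilt}.

Suppose now that Assumption \ref{acorner} holds. By $\lambda$--convexity, the directional derivative $w\mapsto\lim_{\epsilon\searrow0}(f^h(p+\epsilon w)-f^h(p))/\epsilon$ exists and is sublinear. It lies between $-K\|w\|$ and $f^h(p+w)-f^h(p)+\frac{\lambda^-}2\|w\|^2$. The Hahn--Banach theorem therefore provides $\xi^h\in\XX^*$ with $\|\xi^h\|\le K$ and
\[
f^h(y)\ge f^h(p)+\xi^h(y-p)-\tfrac{\lambda^-}2\|y-p\|^2\quad\text{for every }y.
\]
We take $\psi:=-\xi^h$, so that $g(p)\le\inf_Bg+O(\delta^2)$. Let $\xi$ be the weak$^*$ limit of $\xi^h$ along $\UU$. As $t$ is not a corner, there are $t_n\to t$, $t_n\ne t$, with
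\[
\alpha(t_n-t)-\xi(\gamma_{t_n}-\gamma_t)\le o(|t_n-t|).
\]
Since $t$ is a Lebesgue point of $|\dot\gamma|$, this inequality is preserved if $t_n$ is moved by $o(|t_n-t|)$. By density we may thus assume $t_n\in E_K$. Then, by \eqref{expansion},
\[
\lim_{h\to\UU}\big(g(y^h_{t_n})-g(p)\big)=f(\gamma_{t_n})-f(\gamma_t)-\xi(\gamma_{t_n}-\gamma_t)\le o(|t_n-t|).
\]
So \eqref{tilt} holds for the intervals with endpoints $t$ and $t_n$.

\step{Step 4: the sharp bound in the interior} Fix $\theta\in(0,1/50]$. By \eqref{tilt} and \eqref{ekeland}, there are $a',b'\in B$, at distance $o(\delta)$ from $a,b$ respectively, at which $L_Bg\le\theta^2$. Both $\dist(a',b')$ and $\dist(a',\gamma_t)$ are at most $v\delta+o(\delta)$. So for small $\delta$ Proposition \ref{bridge} applies, with $S=\theta^2$ and $\Lambda=\lambda^-/8+K\kappa$. It gives a curve from $a'$ to $b'$ in the interior of $B$, of length at most $e^{30\theta}v\delta+o(\delta)$, along which $|\partial f^h|\le K+16\theta\le K+1$.

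We run this curve at constant speed in time $(1-2\theta)\delta$. Using \eqref{crude}, we join $a$ to $a'$ and $b'$ to $b$ in time $\theta\delta$ each. Along our sequence of intervals,
\[
\limsup\frac{\mu(r,s)}{s-r}\le\frac{e^{60\theta}v^2}{1-2\theta}+(K+16\theta)^2+2C_0\theta(K+2)^2.
\]
Here $\theta$ is arbitrary and, for a.e.\ $t$, so is the rational number $K>G(\gamma_t)$. Hence, given $\epsilon>0$, a.e.\ $t$ lies in arbitrarily short intervals $[r,s]$ with endpoints in $E$ and $\mu(r,s)\le\int_r^s(H+\epsilon)\,dt$.

By Vitali's covering theorem, any interval with endpoints in $E$ contains finitely many disjoint intervals of this kind that fill it up to arbitrarily small measure. On the complementary intervals we use \eqref{muac}. By subadditivity and the absolute continuity of the integral, we conclude that
\begin{equation}\label{interior}
\mu(r,s)\le\int_r^sH\,dt\quad\text{for all $r<s$ in $E$.}
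\end{equation}

\step{Step 5: the endpoints} We show that
\begin{equation}\label{layer}
\liminf_{E\ni t\to0}\mu(0,t)\le2(c_0-f(x_0)).
\end{equation}
Fix $\theta\le1/50$ with $1/\theta\in\NN$, and let $U,\kappa$ be as in Assumption \ref{asemi} at $x_0$. Choose $B=\bar B_r(x_0)\subseteq U$ so small that $40r(\lambda^-/8+2\kappa)\le\theta^3$ and that $\inf_Bf^h\ge f(x_0)-\theta$ for large $h$. The latter is possible by the $\Gamma$--$\liminf$ inequality.

Let $z^h$ be given by item $ii)$ of Proposition \ref{rough} for $f^h$, $x_0^h$ and $\epsilon=1/h$. Then $z^h\to x_0$. Apply Lemma \ref{chain} to $\varphi=f^h$ and $w_0=z^h$, with $\tau=\theta^2/2$, an integer $s_0\ge\max\{h,L_Bf^h(z^h)\}$ and $s_N=1$. Every integer $K\in[1,h]$ equals $s_j$ for some $j$, and we put
\[
z_K^h:=w_j,\qquad e_K^h:=f^h(z^h)-f^h(w_j),\qquad\ell_K^h:=\sum_{k<j}\dist(w_k,w_{k+1}).
\]
Let $e_K$ and $\ell_K$ be the limits along $\UU$. The sequence $e_K$ is nonincreasing, and $0\le e_K\le c_0-f(x_0)+\theta$. For $K<K'$, \eqref{descent} gives $\ell_K\le(e_K-e_{K'})/K+e_{K'}/K'$. Letting $K'\to\infty$, we deduce that
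\begin{equation}\label{short}
K\ell_K\to0\quad\text{as }K\to\infty.
\end{equation}

Let $K$ be large, so that $\dist(x_0,z^h)+3\ell_K^h<r$ for most $h$. For $k<j$ the function $\varphi_k$ is $(\lambda^-/8+\kappa s_{k+1})$--semiconvex on $B$. By our choice of $r$, Proposition \ref{bridge} applies to $\varphi_k$, $w_k$ and $w_{k+1}$, with $S=\theta^2s_{k+1}\ge2\tau$. Along the resulting curve, $|\partial f^h|\le(1+16\theta)s_{k+1}$. We run it at constant speed in time $\dist(w_k,w_{k+1})/s_{k+1}$, omitting it if $w_k=w_{k+1}$. Its action is at most $2e^{60\theta}s_{k+1}\dist(w_k,w_{k+1})$. Summing and using \eqref{descent}, we reach $z_K^h$ from $x_0^h$ in time at most $1/h+\ell_K^h/K$, with action at most $1/h+2e^{60\theta}e_K^h$. Moreover $|\partial f^h|(z_K^h)\le K$.

For large $K$ we have $\int_0^{2\theta/K^2}H\,dt<\theta$, so there is $t_K\in E_K\cap(\theta/K^2,2\theta/K^2)$. By the Cauchy--Schwarz inequality, $K\dist(x_0,\gamma_{t_K})\to0$. By \eqref{short}, for large $K$ and most $h$, the time left before $t_K$ when we reach $z_K^h$ lies between $\theta/(2K^2)$ and $2\theta/K^2$. In this time we join $z_K^h$ to $y^h_{t_K}$ by \eqref{crude}. Therefore
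\[
\mu(0,t_K)\le2e^{60\theta}\big(c_0-f(x_0)+\theta\big)+\frac{8K^2}\theta\big(\ell_K+\dist(x_0,\gamma_{t_K})\big)^2+8C_0\theta.
\]
Letting $K\to\infty$ and then $\theta\to0$ proves \eqref{layer}. The same argument works at $t=1$.

\step{Step 6: $\Gamma$--$\limsup$ inequality} Let $\epsilon>0$. By \eqref{interior}, \eqref{layer} and its analogue at $1$, there is a partition $0=t_0<\dots<t_n=1$ of mesh less than $\epsilon$, with interior points in $E$, such that $\sum_k\mu(t_k,t_{k+1})\le\bar\Theta(\gamma)+\epsilon$. So for most $h$ there is a curve $u$ with $u_{t_k}=y^h_{t_k}$ for all $k$ and
\[
\Theta^h(u)\le\bar\Theta(\gamma)+2\epsilon,\qquad\sup_t\dist(u_t,\gamma_t)\le\epsilon+2\sqrt{\epsilon(\bar\Theta(\gamma)+2\epsilon)}.
\]
The second bound comes from the Cauchy--Schwarz inequality on each interval of the partition. The set of those $h$ for which some curve satisfies these two bounds does not depend on $\UU$. It belongs to every free ultrafilter, so it is cofinite. A diagonal argument as $\epsilon\searrow0$ produces a recovery sequence.
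\end{proof}

\begin{cor}\label{mosco}
Let $\XX$ be as in Theorem \ref{main}. Let $f^h$ be $\lambda$--convex and lower semicontinuous, let $f^h$ $\Gamma$--converge to a proper $f$, and assume \eqref{balls}. If $x_i^h\to x_i$ and $f^h(x_i^h)\to f(x_i)<+\infty$ for $i=0,1$, then $\Theta^{f^h}_{x_0^h,x_1^h}$ $\Gamma$--converge to $\Theta^f_{x_0,x_1}$. The condition on $f^h(x_i^h)$ holds whenever $\limsup_h|\partial f^h|(x_i^h)<+\infty$.
\end{cor}
\begin{proof}
Combine Theorem \ref{main} with Proposition \ref{conv}.
\end{proof}

\begin{rem}
Condition \eqref{balls} is automatic if $\XX$ is locally compact or if $f^h\ge f$. In Hadamard spaces and in reflexive spaces it follows from Mosco convergence, because closed balls are weakly sequentially compact (see \cite[Section 2]{AB} for Hadamard spaces). In view of Example \ref{exbus}, Corollary \ref{mosco} thus contains the main theorems of \cite{ABB} and \cite[Section 2]{AB}.

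If $\XX$ is separable, the slopes always $\Gamma$--converge along a subsequence \cite[Theorem 8.5]{DM}. Evaluating \eqref{limit} on constant curves, we then see that $\Gamma$--convergence of $|\partial f^h|$ to $|\partial f|$ is necessary, as well as sufficient, for the conclusion of Corollary \ref{mosco} to hold for all the endpoints considered there.
\end{rem}

\section{Banach setting}\label{sbanach}
We now show that Assumption \ref{acorner} is the exact condition. We use the following theorem of James \cite{Jam}: in every non-reflexive Banach space there are sequences $\{v_j\}_{j\ge0}\subseteq\XX$ and $\{\zeta_k\}_{k\ge0}\subseteq\XX^*$ with
\begin{equation}\label{james}
\|v_j\|\le1,\qquad\|\zeta_k\|\le2,\qquad\zeta_k(v_j)=\begin{cases}1&\text{if }k\le j,\\0&\text{if }k>j.\end{cases}
\end{equation}
These relations are preserved by passing to a common subsequence. They are also preserved if the $v_j$ are replaced by convex combinations over successive disjoint blocks of indices, keeping the first $\zeta_k$ of each block.

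\begin{thm}\label{banach}
For a Banach space $\XX$ the following are equivalent:
\begin{enumerate}[label=\roman*)]
\item $\XX$ satisfies Assumption \ref{acorner};
\item for every equivalent norm on $\XX$, and all $f^h,f,G,x_i^h$ as in Theorem \ref{main}, the functionals $\Theta^{f^h}_{x_0^h,x_1^h}$ $\Gamma$--converge to $\bar\Theta$.
\end{enumerate}
If $i)$ fails, then $ii)$ fails already for convex functions and fixed endpoints with bounded slopes.
\end{thm}
\begin{proof}
Assumption \ref{acorner} is invariant under renorming, so $i)$ implies $ii)$ by Theorem \ref{main}. Conversely, let $\gamma$ be an absolutely continuous curve whose set of corners is not negligible. There is no corner at a point of differentiability, so $\XX$ is not reflexive. Fix sequences as in \eqref{james}.

\step{Step 1: normalization of the curve} Take $e\in\XX$ and $e^*\in\XX^*$ with $e^*(e)=1$. Adding to $\gamma_s$ the a.e.\ differentiable curve $(s-e^*(\gamma_s))e$ preserves almost all corners. We may thus assume that $e^*(\gamma_s)=s$, and absorb $\alpha$ into $\xi$ in the definition of a corner. Also, $\|\gamma_s-\gamma_t\|=O(|s-t|)$ as $s\to t$, for a.e.\ $t$. By countable subadditivity of the outer measure, there are $C\ge1$, a non-negligible set $E$ and functionals $\xi_t$ such that
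\begin{equation}\label{corners}
\|\xi_t\|\le C,\quad\xi_t(\gamma_s-\gamma_t)\ge|s-t|,\quad\|\gamma_s-\gamma_t\|\le C|s-t|\quad\text{for all }s,t\in E.
\end{equation}
Let $Y$ be the closed span of the range of $\gamma$ and of the $v_j$. It is separable, so the ball $\{\xi\in Y^*:\|\xi\|\le C\}$ is weak$^*$ compact and metrizable. Consider the pairs $(t,\xi)$, with $t\in\bar E$ and $\xi$ in this ball, such that $\xi(\gamma_s-\gamma_t)\ge|s-t|$ for all $s\in\bar E$. They form a compact set, which projects onto $\bar E$ and hence has a Borel section. Extending functionals to $\XX$ by the Hahn--Banach theorem, we may therefore assume that $E$ is compact and that every $t\mapsto\xi_t(v_j)$ is Borel.

\step{Step 2: the norm} The functions $t\mapsto\xi_t(v_j)$ are bounded in $L^2(E)$. By Mazur's lemma, after passing to convex blocks and to a subsequence, they converge a.e., and $e^*(v_j)$ converges too. By Egorov's theorem we can shrink $E$ to a compact set of positive measure on which the convergence is uniform. Then $\{v_j\}_j$ is Cauchy for the continuous seminorm
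\[
N(x):=\max\Big\{|e^*(x)|,\ C^{-2}\sup_{t\in E}|\xi_t(x)|\Big\},
\]
which stays fixed from now on. By \eqref{corners}, $N(\gamma_s-\gamma_t)=|s-t|$ for $s,t\in E$.

Let $\beta>0$ be small, depending only on $C$. Near a density point, choose $r<s$ in $E$ with $|E\cap[r,s]|\ge(1-\beta^2)(s-r)$. Replace $\gamma$ by $t\mapsto(\gamma_{r+t(s-r)}-\gamma_r)/(s-r)$, and relabel $E\cap[r,s]$ and the $\xi_t$ accordingly. Then redefine $\gamma$ to be affine on the gaps of $E$. Now \eqref{corners} still holds, $|\xi_t|\le C^2N$, and
\[
0,1\in E,\qquad|E|\ge1-\beta^2,\qquad\gamma_0=0.
\]
Moreover $\|\gamma_s-\gamma_t\|\le C|s-t|$ and $N(\gamma_s-\gamma_t)=|s-t|$ for all $s,t\in[0,1]$.

By the Cauchy property and the Arzel\`a--Ascoli theorem, we can pass to a further subsequence in \eqref{james} so that $w_j:=v_j-v_0$ satisfies $N(w_j)\le\beta$ for all $j\ge1$, and
\begin{equation}\label{almostzero}
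\sum_{k\ge1}\max_{t\in[0,1]}|(\zeta_k-\zeta_{k+1})(\gamma_t)|\le1.
\end{equation}
Notice that $\zeta_k(w_j)=\zeta_k(v_j)$ for $j,k\ge1$. We endow $\XX$ with the equivalent norm
\[
\|x\|':=\beta\|x\|+N(x),
\]
to which all slopes, speeds and lengths below refer. We have $\|w_j\|'\le3\beta$ and $|\dot\gamma|\le1+C\beta$.

\step{Step 3: the functions} Set $M:=8C+6$. Given $h$, choose points $0=t_0<\dots<t_n=1$ of $E$ that are $1/h$--dense in $E$. For a probability vector $p=(p_0,\dots,p_n)$, write $F_j:=\sum_{i\ge j}p_i$. Let $Q$ be the compact convex set of pairs $(p,z)$, with $z\in\RR^n$, such that
\begin{equation}\label{roof}
0\le z_j\le M(t_j-t_{j-1})\min\{F_j,1-F_j\}\quad\text{for }1\le j\le n.
\end{equation}
We say that $(p,z)\in Q$ \emph{represents} the point $\sum_ip_i\gamma_{t_i}+\sum_jz_jw_j$, and we call $P^h$ the compact convex set of represented points. Define
\[
f^h:=-\beta^{3/4}\zeta_1\ \text{ on }P^h,\qquad f^h:=+\infty\ \text{ elsewhere.}
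\]
These functions are convex and lower semicontinuous, and for small $\beta$ they have the following properties.
\begin{enumerate}[label=(\alph*)]
\item $|\partial f^h|\le2\beta^{-1/4}$ on $P^h$.
\item $|\partial f^h|(\gamma_{t_k})\le C_1\beta^{3/4}\le2$ for every $k$, where $C_1:=2C^2(2C+M)$.
\item If $|\partial f^h|(x)\le1600$, then every representation of $x$ attains all the upper bounds in \eqref{roof}.
\end{enumerate}
Indeed, (a) follows from $\|\cdot\|'\ge\beta\|\cdot\|$. For (b), let $(p,z)$ represent $x$ and put
\[
W:=\sum_ip_i|t_i-t_k|=\sum_{j\le k}(t_j-t_{j-1})(1-F_j)+\sum_{j>k}(t_j-t_{j-1})F_j.
\]
Then $\sum_jz_j\le MW$, so that $\zeta_1(x-\gamma_{t_k})\le(2C+M)W$. On the other hand, by \eqref{corners},
\[
\|x-\gamma_{t_k}\|'\ge C^{-2}\xi_{t_k}\Big(\sum_ip_i\gamma_{t_i}-\gamma_{t_k}\Big)-\sum_jz_jN(w_j)\ge(C^{-2}-\beta M)W\ge\frac W{2C^2}.
\]
This proves (b). Finally, if some $z_j$ can be increased, then moving in the direction $w_j$ shows that $|\partial f^h|(x)\ge\beta^{3/4}/(3\beta)>1600$. This proves (c).

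All the sets $P^h$ lie in the closed separable subspace $Y$. So, along a subsequence, $f^h$ and $|\partial f^h|$ $\Gamma$--converge to some $f$ and $G$ \cite[Theorem 8.5]{DM}. The function $f$ is proper, since $f\ge-\beta^{3/4}\zeta_1$ and $f(0)=0$. We take $x_i^h:=\gamma_i$ for $i=0,1$. By (b) and Proposition \ref{conv}, $c_i=f(\gamma_i)$. By (b) and (a), $G(\gamma_t)\le C_1\beta^{3/4}$ on $E$ and $G(\gamma_t)\le2\beta^{-1/4}$ on $[0,1]$. Hence, for small $\beta$,
\begin{equation}\label{upper}
\bar\Theta(\gamma)\le(1+C\beta)^2+(C_1^2+4)\beta^{3/2}<1+2(C+1)\beta.
\end{equation}

\step{Step 4: a lower bound for the actions} We first show that an absolutely continuous curve $u$ from $\gamma_0$ to $\gamma_1$ along which $|\partial f^h|\le1600$ has length at least $1+(C+1)\beta$.

For $1\le j\le n$, let $s_j$ be the last time at which $u$ has a representation with $F_j\le1/2$. It exists because $Q$ is compact, and $s_j\le s_{j+1}$ because $F_{j+1}\le F_j$. The point $u_{s_j}$ also has a representation with $F_j\ge1/2$: this follows by compactness if $s_j<1$, and from $u_1=\gamma_{t_n}$ if $s_j=1$. By convexity it has one with $F_j=1/2$, for which $z_j=M(t_j-t_{j-1})/2$ by (c). Moreover, $(\zeta_j-\zeta_{j+1})(w_i)$ equals $1$ if $i=j$ and $0$ otherwise. With $s_0:=0$ and $s_{n+1}:=1$, \eqref{almostzero} gives
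\[
\sum_{j=1}^{n+1}\zeta_j(u_{s_j}-u_{s_{j-1}})=\sum_{j=1}^n(\zeta_j-\zeta_{j+1})(u_{s_j})+\zeta_{n+1}(\gamma_1)\ge\frac M2-1-2C=2(C+1).
\]
As $\|\zeta_j\|\le2$ and $N(\gamma_1)=1$, we get $\sum_j\|u_{s_j}-u_{s_{j-1}}\|'\ge1+(C+1)\beta$, as claimed.

Now let $u$ be any curve with $\Theta^{f^h}_{\gamma_0,\gamma_1}(u)<+\infty$. The set $O:=\{t:|\partial f^h|(u_t)>2\}$ is open, and by (b) it is contained in $(0,1)$. On each component of $O$, replace $u$ by the constant speed curve given by Proposition \ref{bridge}, with $\Lambda=\kappa=0$, $S=2$, $\theta=1/50$ and $B$ a large ball. This at most doubles the length on each component. The new curve is absolutely continuous, and $|\partial f^h|\le1600$ along it. Hence
\[
\int_0^1|\dot u|\,dt+\int_O|\dot u|\,dt\ge1+(C+1)\beta.
\]
The integrand $|\dot u|^2+|\partial f^h|^2(u)$ is at least $2|\dot u|-1$ on $[0,1]$ and at least $4|\dot u|$ on $O$. Therefore $\Theta^{f^h}_{\gamma_0,\gamma_1}\ge1+2(C+1)\beta$ for every $h$. By \eqref{upper}, these functionals do not $\Gamma$--converge to $\bar\Theta$.
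\end{proof}

\section{Examples}
We first check the hypotheses of Theorem \ref{main} in several classes of spaces.

\begin{example}[Banach spaces]
A curve has no corner at $t$ if $\xi\circ\gamma$ is differentiable at $t$ for every $\xi\in\XX^*$. With the Radon--Nikod\'ym property this holds for a.e.\ $t$, because $\gamma$ itself is a.e.\ differentiable.

It also holds in Asplund spaces, that is, in spaces whose separable subspaces have separable duals. Indeed, let $\{\xi_n\}_n$ be dense in the dual of the closed span of $\gamma$. At a.e.\ $t$ the difference quotients of $\gamma$ are bounded and all the $\xi_n\circ\gamma$ are differentiable, and by density so is every $\xi\circ\gamma$. The property passes to finite direct sums. So Theorem \ref{main} applies to $c_0$, to the compact operators on $\ell^2$ and to $\ell^1\oplus c_0$, none of which has the Radon--Nikod\'ym property.

In $L^1(0,1)$, instead, the curve $t\mapsto\mathbf 1_{(0,t)}$ has a corner at every $t\in(0,1)$, with $\xi=\operatorname{sign}(\cdot-t)$.
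\end{example}

\begin{example}[Finsler manifolds]\label{exfin}
Let $(\XX,F)$ be a complete connected reversible Finsler manifold, with $F$ smooth and strongly convex off the zero section. Then Assumptions \ref{asemi} and \ref{astraight} hold.

We work in a small chart. The geodesic equation gives $|\ddot\sigma|\le C|\dot\sigma|^2$, so that $\sigma_{1/2}=\frac12(\sigma_0+\sigma_1)+O(|\sigma|^2)$. This proves Assumption \ref{astraight} at the points of differentiability of $\gamma$. It also reduces \eqref{semi} to the semiconvexity, in coordinates, of $(x,v)\mapsto\dist(x,x+v)$ for small $v$.

The unit speed geodesic leaving $x$ in the Euclidean unit direction $\nu$ has the form $r\mapsto x+r\Psi(x,\nu,r)$, with $\Psi$ smooth and $\Psi(x,\nu,0)=\nu/F(x,\nu)$. The map $(x,\nu,r)\mapsto(x,\Psi/|\Psi|,r|\Psi|)$ fixes $\{r=0\}$ pointwise and is a diffeomorphism near this set. Inverting it, we get
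\[
\dist(x,x+v)=F(x,v)+|v|^2R(x,v/|v|,|v|)
\]
with $R$ smooth. The last term has bounded Hessian for $v\ne0$ and gradient $O(|v|)$, so it is of class $C^{1,1}$. Finally, $F$ is semiconvex, because it is convex in $v$ and $\partial_xF$ is Lipschitz in $(x,v)$.
\end{example}

\begin{example}[Busemann and $\CAT(k)$ spaces]\label{exbus}
In a complete Busemann space the distance between two geodesics is convex, so \eqref{semi} holds with $\kappa=0$. Suppose that the space is also uniformly convex: for every $\epsilon>0$ there is $\eta>0$ such that $\dist(z,\sigma_{1/2})\le(1-\eta)r$ whenever $\sigma_0,\sigma_1\in\bar B_r(z)$ and $|\sigma|\ge\epsilon r$. Hadamard spaces are of this kind. By metric differentiability \cite{Kir}, for a.e.\ $t$ we have, with $v=|\dot\gamma|(t)$,
\begin{equation}\label{md}
\dist(\gamma_t,\gamma_{t\pm\delta})=v\delta+o(\delta),\qquad\dist(\gamma_{t-\delta},\gamma_{t+\delta})=2v\delta+o(\delta).
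\end{equation}
Let $m_\delta$ be the midpoint of $\gamma_{t-\delta}$ and $\gamma_{t+\delta}$, and suppose that $\dist(m_\delta,\gamma_t)\ge\epsilon\delta$ along a sequence $\delta\to0$. Then $v>0$. Moreover, for a fixed $\eta>0$, the midpoint of $m_\delta$ and $\gamma_t$ lies within $(1-\eta)v\delta+o(\delta)$ of both $\gamma_{t\pm\delta}$. This contradicts \eqref{md}, so Assumption \ref{astraight} holds.

Both assumptions also hold in complete geodesic spaces that are locally $\CAT(k)$, where we may take $k>0$. Assumption \ref{astraight} follows from \eqref{md} by triangle comparison. By Reshetnyak's majorization theorem \cite{Res}, a small geodesic quadrilateral is the image, side by side, of a spherical quadrilateral with the same side lengths under a $1$--Lipschitz map. So \eqref{semi} follows from the case of the sphere, which is covered by Example \ref{exfin}.
\end{example}

The next example shows that both new features of \eqref{limit} do occur.

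\begin{example}
If $\{e_h\}_h$ is orthonormal in a Hilbert space, then $f^h=\langle\cdot,e_h\rangle$ $\Gamma$--converge to $0$, while $G=1$. The limit of the actions is $\Theta^0_{x_0,x_1}+1$. In the two examples of \cite[Section 4]{AB}, where convergence to $\Theta^0_{0,1}$ is shown to fail, we have $f=G=0$, $c_0=1$ and $c_1=0$. By Theorem \ref{main}, in both cases the limit is $\Theta^0_{0,1}+2$.
\end{example}

The sequence built in Theorem \ref{banach} is not claimed to be Mosco convergent. We finish by showing that Assumption \ref{astraight} cannot be dropped even from Corollary \ref{mosco}, with $\XX$ compact.

\begin{example}[A compact Busemann space]\label{counter}
Let $\XX$ be the set of pairs $(y,z)\in L^1(0,1)^2$ such that $y$ is nonincreasing, $0\le z\le\min\{y,1-y\}$, and the total variation of $z$ in $(0,1)$ is at most $1$. We use the norm $\|y\|_1+\|z\|_1$. The set $\XX$ is convex, and it is compact by Helly's theorem.

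Let $f(y,z):=-2\int z$. Let $f^h:=f$ on the pairs that are constant on the dyadic intervals of length $2^{-h}$, and $f^h:=+\infty$ elsewhere. Dyadic averaging preserves $\XX$ and $f$, so the convex functions $f^h\ge f$ $\Gamma$--converge to $f$.

Consider the unit speed curve $\gamma_t:=(\mathbf 1_{(0,t)},0)$. On $\XX$ we have $z\le|y-\mathbf 1_{(0,t)}|$, so $|\partial f|(\gamma_t)\le1$. For the same reason $|\partial f^h|\le1$ at $\gamma_0$ and $\gamma_1$. In particular, $\Theta^f_{\gamma_0,\gamma_1}(\gamma)\le2$.

Now let $u=(y,z)$ have finite action for $f^h$, so that it lies in a finite dimensional space. We claim that $|\dot u|\,|\partial f^h|(u)\ge2\|\dot y\|_1$ a.e. At the times when $z\ne\min\{y,1-y\}$, raising $z$ to $\min\{y,1-y\}$ shows that the slope is at least $2$. At almost all other times $|\dot u|=2\|\dot y\|_1$. At these times, moving to $(1/2,1/2)$ shows that the slope is at least $1$ unless $y\equiv1/2$, and $\dot y=0$ at almost all times when $y\equiv1/2$. The claim follows, and hence
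\[
\Theta^{f^h}_{\gamma_0,\gamma_1}(u)\ge4\int_0^1\|\dot y\|_1\,dt\ge4.
\]

Finally, add to the norm the term $\frac1{10}(\sum_{n\ge1}2^{-n}\xi_n^2)^{1/2}$, where the functionals $\xi_n$ have norm one and separate points. The new norm is strictly convex, so $\XX$ becomes a compact, uniquely geodesic Busemann space. Speeds are multiplied by a factor in $[1,11/10]$ and slopes by a factor in $[10/11,1]$. Therefore
\[
\Theta^f_{\gamma_0,\gamma_1}(\gamma)<3<\inf\Theta^{f^h}_{\gamma_0,\gamma_1}\quad\text{for every }h.
\]
\end{example}

\begin{thebibliography}{BFM98}
\bibitem[AB21]{AB} L.~Ambrosio and C.~Brena, \emph{Stability of a class of action functionals depending on convex functions}, Discrete Contin. Dyn. Syst., doi:10.3934/dcds.2022055; arXiv:2106.10908.
\bibitem[ABB21]{ABB} L.~Ambrosio, A.~Baradat and Y.~Brenier, \emph{$\Gamma$-convergence for a class of action functionals induced by gradients of convex functions}, Rend. Lincei Mat. Appl. 32 (2021), 97--108.
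\bibitem[AGS08]{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e, \emph{Gradient flows in metric spaces and in the space of probability measures}, second edition, Birkh\"auser, 2008.
\bibitem[BFM98]{BFM} G.~Bouchitt\'e, I.~Fonseca and L.~Mascarenhas, \emph{A global method for relaxation}, Arch. Rational Mech. Anal. 145 (1998).
\bibitem[BP87]{BP} J.~M.~Borwein and D.~Preiss, \emph{A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions}, Trans. Amer. Math. Soc. 303 (1987).
\bibitem[BR65]{BR} A.~Br{\o}ndsted and R.~T.~Rockafellar, \emph{On the subdifferentiability of convex functions}, Proc. Amer. Math. Soc. 16 (1965).
\bibitem[DIL15]{DIL} D.~Drusvyatskiy, A.~D.~Ioffe and A.~S.~Lewis, \emph{Curves of descent}, SIAM J. Control Optim. 53 (2015), 114--138.
\bibitem[DM93]{DM} G.~Dal Maso, \emph{An introduction to $\Gamma$-convergence}, Birkh\"auser, 1993.
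\bibitem[Eke74]{Eke} I.~Ekeland, \emph{On the variational principle}, J. Math. Anal. Appl. 47 (1974).
\bibitem[Jam64]{Jam} R.~C.~James, \emph{Weak compactness and reflexivity}, Israel J. Math. 2 (1964).
\bibitem[Kir94]{Kir} B.~Kirchheim, \emph{Rectifiable metric spaces: local structure and regularity of the Hausdorff measure}, Proc. Amer. Math. Soc. 121 (1994).
\bibitem[MS20]{MS1} M.~Muratori and G.~Savar\'e, \emph{Gradient flows and Evolution Variational Inequalities in metric spaces. I: structural properties}, J. Funct. Anal. 278 (2020); arXiv:1810.03939.
\bibitem[MS26]{MS2} M.~Muratori and G.~Savar\'e, \emph{Gradient flows and Evolution Variational Inequalities in metric spaces. II: variational convergence}, arXiv:2612.15092.
\bibitem[MTV23]{MTV} L.~Monsaingeon, L.~Tamanini and D.~Vorotnikov, \emph{The dynamical Schr\"odinger problem in abstract metric spaces}, Adv. Math. (2023); arXiv:2012.12005.
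\bibitem[OS12]{OS} S.~Ohta and K.-T.~Sturm, \emph{Non-contraction of heat flow on Minkowski spaces}, Arch. Ration. Mech. Anal. 204 (2012).
\bibitem[Res68]{Res} Yu.~G.~Reshetnyak, \emph{Inextensible mappings in a space of curvature no greater than $K$}, Siberian Math. J. 9 (1968).
\end{thebibliography}
\end{document}
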